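# WORST-CASE OPTIMAL GAUSSIAN WIDTH BOUNDS FOR BLOCK DIAGONAL MATRICES WITH REPEATED BLOCKS

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a single sufficiently diverse signal, a block diagonal matrix with one repeated Gaussian block concentrates as well as a dense matrix. We determine how far this extends to sets of signals. For sets of unit-norm signals with Gaussian width at most $w\ge2$ and diversity at least $\Lambda$, order $w+w^2/\Lambda$ rows per block keep the set out of the null space. In the worst case every block needs this many, even when each signal has orthogonal components of equal norm. We also find the worst-case number of rows, up to constants, for estimating norms with an arbitrary decoder and for preserving Euclidean norms. These two results assume accuracy $\epsilon\le1/21$, and their lower bounds assume $w^2\ge C\log(1/\epsilon)$. The three rates differ. At fixed accuracy, diversity can reduce the cost of estimation from order $w^2$ to order $w$, while Euclidean preservation still costs order $w^2$. Gaussian blocks attain all three rates.**

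***Index Terms*—Compressive Sensing, block diagonal matrices, Gaussian width, escape through a mesh, lower bounds.**

## I. Introduction

A compressive acquisition system is usually built once and then used for a whole class of signals. Its guarantees should therefore hold simultaneously over a set $T$ of unit vectors, such as the normalized differences within the class or the error directions allowed by a convex recovery program. Since $T$ is typically infinite, its size is measured by the *Gaussian width*
$$\omega(T)=\mathbf E\sup_{x\in T}\langle g,x\rangle ,$$
where $g$ is a standard Gaussian vector. For dense matrices the basic result is due to Gordon. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Lemma I.1.** [1], [2, Cor. 1.5] *Let $T$ be a set of unit vectors with $\omega(T)\le w$, where $w\ge1$, and let $0<\epsilon<1$. Let $\Phi$ have $m\ge Cw^2/\epsilon^2$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1-e^{-w^2}$,*
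$$\left|\|\Phi x\|_2^2-1\right|\le\epsilon\quad\text{for all }x\in T.\tag{1}$$

In distributed and streaming systems, a signal $x\in\mathbb R^{NJ}$ may arrive as $J$ components $x_1,\dots,x_J\in\mathbb R^N$, each measured by the same $M\times N$ block $\widetilde\Phi$. The overall operator is then
$$\Phi=\operatorname{diag}(\widetilde\Phi,\dots,\widetilde\Phi).\tag{2}$$
Let $X$ be the $J\times N$ matrix with rows $x_j^T$, and let $\lambda$ be the vector of eigenvalues of $X^TX$. Rozell, Yap, Park and Wakin [3], [4] introduced the *diversity*
$$\Lambda(x)=\|\lambda\|_1^2/\|\lambda\|_2^2 .$$
For a Gaussian block, a fixed signal and small $\epsilon$, they obtained a concentration exponent of order $M\Lambda(x)\epsilon^2$. We call $x$ *fully diverse* if its components are orthogonal and have equal norm. Then $\Lambda(x)=J$, and the exponent is that of a dense matrix with $MJ$ rows. Their conclusion proposes building uniform guarantees on this fact. The natural guess is that Lemma I.1 holds with $M\Lambda$ in place of $m$ whenever all signals in $T$ have diversity at least $\Lambda$.

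Uniform guarantees have since been proved for sparse signals [5], group-sparse signals [6], and delay embeddings of manifolds [7]. For arbitrary sets, the closest result we know is the chaos inequality of Krahmer, Mendelson and Rauhut [8]. It gives (1) with order $\epsilon^{-2}(1+\gamma_2^2)$ rows per block, where $\gamma_2$ is Talagrand's functional of $T$ in the spectral norm. This functional can be comparable to $\omega(T)$ even for fully diverse sets (see Section III). In terms of width and diversity, that bound is therefore $w^2/\epsilon^2$. Recent lower bounds for Gaussian chaos [9] concern Gaussian quadratic forms, whereas we allow every block and every decoder.

Our main result, Theorem II.2, shows that the natural guess is false and gives the correct worst-case rates. For $w\ge2$ and $\epsilon\le1/21$ they are as follows, where the last two lower bounds assume $w^2\ge C\log(1/\epsilon)$.

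| Task on $T$ | Rows per block, up to constants |
|---|---|
| Avoid the null space | $M_{\rm sep}=w+\dfrac{w^2}{\Lambda}$ |
| Estimate norms with any decoder | $M_{\rm est}=\dfrac w\epsilon+\dfrac{w^2}{\epsilon^2\max(\sqrt\Lambda,\epsilon\Lambda)}$ |
| Preserve Euclidean norms as in (1) | $M_{\rm iso}=\dfrac{w^2}\epsilon+\dfrac{w^2}{\epsilon^2\sqrt\Lambda}$ |

When $\Lambda=1$, these are the classical rates. When $\Lambda\ge w$ and $\epsilon$ is fixed, order $w$ rows already retain every norm, although the Euclidean length of the measurements may need order $w^2$ rows to reveal it. No amount of diversity removes the term $w$.

## II. Main result

We begin with the established results that the proof uses.

**Lemma II.1.** *Let $g$ be a standard Gaussian vector and $G$ an $M\times N$ standard Gaussian matrix.*

1. [10], [11] *If $f$ is locally Lipschitz with polynomial growth and $p\ge2$, then $\|f(g)-\mathbf Ef(g)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f(g)\|_2\big\|_{L^p}$. If $f$ is $\sigma$-Lipschitz, then $P(f(g)>\mathbf Ef(g)+t)\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$.*
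2. [11] *A $\sigma$-Lipschitz map multiplies Gaussian width by at most $\sigma$ (Sudakov–Fernique). A set of $L$ vectors of norm at most $\sigma$ has width at most $\sigma\sqrt{2\log L}$.*
3. [12, Prop. 10.1] *With $\|\cdot\|$ the spectral norm, $\mathbf E\|XG^T\|\le\|X\|_F+\sqrt M\|X\|$. In particular, $\mathbf E\|G\|\le\sqrt N+\sqrt M$.*

**Theorem II.1.** [13] *Every finite set $S\subset\mathbb R^d$ has subsets $S_n$, $n\ge0$, with $|S_n|\le2^{2^n}$ and $S_n=S$ for large $n$, such that*
$$\sum_{n\ge0}2^{n/2}\operatorname{dist}(x,S_n)\le C\omega(S)\quad\text{for all }x\in S.$$

We identify a signal $x$ with its matrix $X$, and $\Phi x$ with the $J\times M$ matrix $Y=X\widetilde\Phi^T$. A *Gaussian block* is $\widetilde\Phi=G/\sqrt M$. We write $s_1\ge s_2\ge\cdots$ for singular values, padded with zeros, $\|\cdot\|_*$ for their sum, and $\|\cdot\|_{(r)}$ for the sum of the largest $r$.

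Let $\Pi_\tau$ replace each singular value $s$ of a matrix by $\min(s,\tau)$. This is the Euclidean projection onto the convex set $\{V:\|V\|\le\tau\}$, so both $\Pi_\tau$ and $I-\Pi_\tau$ are 1-Lipschitz in the Frobenius norm. Define the *clipped energy*
$$H_\tau(Y)=\sum_i\left[s_i(Y)^2-(s_i(Y)-\tau)_+^2\right]=\max_{\|V\|\le\tau}\left(2\langle V,Y\rangle-\|V\|_F^2\right).\tag{3}$$
This function is convex, is nondecreasing in each singular value, and has gradient $2\Pi_\tau(Y)$. It defines the norm
$$D_\tau(Y)=\inf\{t>0:H_\tau(Y/t)\le1\}.$$
Since $H_\tau$ is convex and $H_\tau(0)=0$, the number $D_\tau(Y)$ lies between $1$ and $H_\tau(Y)$. Hence
$$|D_\tau(Y)-1|\le|H_\tau(Y)-1|.\tag{4}$$

A *$(w,\Lambda)$-set* is a nonempty set $T\subset\mathbb R^{NJ}$ of unit vectors with $\omega(T)\le w$ and $\Lambda(x)\ge\Lambda$ for all $x\in T$. We consider three tasks for the matrix (2), in increasing order of difficulty.

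- *Separation:* $\Phi x\ne0$ for all $x\in T$.
- *Estimation:* some function $D$ satisfies $|D(\Phi(tx))-t|\le\epsilon t$ for all $x\in T$ and $t>0$. The function may depend on $T$ and $\Phi$.
- *Isometry:* inequality (1) holds.

**Theorem II.2.** *Let $w\ge2$, $\Lambda\ge1$ and $0<\epsilon\le1/21$. Fix one of the three tasks, and let $M_*$ be its rate $M_{\rm sep}$, $M_{\rm est}$ or $M_{\rm iso}$ from Section I.*

*(a) For all $N,J$ and every $(w,\Lambda)$-set $T$, a Gaussian block with $M\ge CM_*$ rows performs the task with probability at least $1-2e^{-w^2}$. For separation, it gives $\|\Phi x\|_2^2\ge1/2$ on $T$. For estimation, one can take $D=D_\tau$ with $\tau$ depending only on $M,\Lambda,\epsilon$.*

*(b) There are $N,J$ and a $(w,\Lambda)$-set on which every block with $M\le cM_*$ rows fails the task. For estimation and isometry, this part assumes $w^2\ge C\log(1/\epsilon)$. For separation, the set can be taken fully diverse with $J=\lceil\Lambda\rceil$.*

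We prove (b) in Section III. For (a), we follow the strategy of Schechtman [14] and Liaw et al. [2]: bound the increments of a random process and apply Theorem II.1. Clipping goes back to Huber [15], and Minsker [16] used spectral truncation to estimate means of heavy-tailed matrices. The new step is inequality (6) below, which shows that the clipped energy has subgaussian increments for all moments.

We need three lemmas, which are proved in the appendix. The first is a standard chaining bound in the manner of Dirksen [17].

**Lemma II.2.** *Let $S$ be a set of matrices of Frobenius norm at most $R$, and let $p_0\ge2$. Let $Z$ be a random process on $S\cup\{0\}$ with continuous paths and $Z_0=0$. Suppose that $\|Z_X-Z_{X'}\|_{L^p}\le\sqrt p\,\|X-X'\|_F$ for all $X,X'$ and all $p\ge p_0$. With probability at least $1-e^{-p_0}$,*
$$\sup_{X\in S}|Z_X|\le C\left(\omega(S)+R\sqrt{p_0}\right).$$

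**Lemma II.3.** *Let $\widetilde\Phi=G/\sqrt M$ be a Gaussian block and let $p\ge2$. For every $J\times N$ matrix $E$ and integer $r\ge0$,*
$$\big\|\|EG^T\|_{(r)}\big\|_{L^p}\le\left(\sqrt{rM}+C\sqrt p\right)\|E\|_F.\tag{5}$$
*If $\|X\|,\|X'\|\le\tau$, then $\Delta=H_\tau(X\widetilde\Phi^T)-H_\tau(X'\widetilde\Phi^T)$ satisfies*
$$\|\Delta-\mathbf E\Delta\|_{L^p}\le C\tau\sqrt{p/M}\,\|X-X'\|_F.\tag{6}$$

**Lemma II.4.** *Let $k\in[1,M]$, $\tau\ge3/\sqrt k$ and $w\ge2$. Suppose that $\omega(S)\le w$, and that $\|X\|_F\le1$ and $\|X\|\le1/\sqrt k$ for all $X\in S$. For a Gaussian block, with probability at least $1-e^{-w^2}$,*
$$\sup_{X\in S}\left|H_\tau(X\widetilde\Phi^T)-\|X\|_F^2\right|\le\frac{C\tau w}{\sqrt M}.$$

*Proof of Theorem II.2(a):*

We first derive a lower bound for any $k\in[1,M]$, and then choose $k$ for each task. Put $\tau=3/\sqrt k$. For $X\in T$, write
$$X'=\Pi_{1/\sqrt k}(X),\qquad X''=X-X'.$$
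By Lemma II.1, the sets of all $X'$ and of all $X''$ have width at most $w$.

We have $\|\lambda\|_1=1$ and $\|\lambda\|_2^2\le1/\Lambda$. Since $\min(\lambda_i,1/k)\ge\lambda_i-k\lambda_i^2/4$, it follows that $\|X'\|_F^2\ge1-k/(4\Lambda)$. Also $X'=BX$ for a matrix $B$ with $\|B\|\le1$. The singular values of $X'\widetilde\Phi^T=BY$ are therefore at most those of $Y$. By Lemma II.4, with probability at least $1-e^{-w^2}$, every $x\in T$ satisfies
$$\|\Phi x\|_2^2\ge H_\tau(Y)\ge H_\tau(X'\widetilde\Phi^T)\ge1-\frac k{4\Lambda}-\frac{Cw}{\sqrt{kM}}.\tag{7}$$
Note also that $\|X\|^2\le\|\lambda\|_2\le\Lambda^{-1/2}$. Thus Lemma II.4 applies to $T$ itself whenever $k\le\sqrt\Lambda$.

*Separation.* Take $k=\min(M,\Lambda)$, so that $\sqrt{kM}=\min(M,\sqrt{M\Lambda})$. If $M\ge CM_{\rm sep}$ with $C$ large, the right side of (7) is at least $1/2$.

*Estimation.* It suffices to obtain error $C\epsilon$ when $M\ge M_{\rm est}$, because replacing $\epsilon$ by $\epsilon/C$ changes $M_{\rm est}$ by at most a constant factor. Take
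$$k=\min\{M,\max(\sqrt\Lambda,\epsilon\Lambda)\},$$
so that $w/\sqrt{kM}\le\epsilon$. By (4) and the homogeneity of $D_\tau$, we need only show that $|H_\tau(Y)-1|\le C\epsilon$ on $T$.

If $k\le\sqrt\Lambda$, this follows from Lemma II.4. Otherwise $\sqrt\Lambda<k\le\epsilon\Lambda$, and (7) supplies the lower bound. For the upper bound, only eigenvalues above $1/k$ contribute to $X''$, so
$$\operatorname{rank}X''\le r:=\lfloor k^2/\Lambda\rfloor,\qquad\|X''\|_F^2\le\sum_{\lambda_i>1/k}\lambda_i\le\frac k\Lambda\le1.$$
By (5) and the triangle inequality, a constant multiple of the process $W\mapsto\|WG^T\|_{(r)}$ satisfies the hypothesis of Lemma II.2 with $p_0=rM+w^2$. With probability at least $1-e^{-w^2}$, we therefore have, for all $X\in T$,
$$\|X''\widetilde\Phi^T\|_*\le\frac C{\sqrt M}\left(w+\sqrt{\frac k\Lambda}\sqrt{rM+w^2}\right)\le C\left(\frac w{\sqrt M}+\frac{k^{3/2}}\Lambda\right).$$
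Using (3) and the same event of Lemma II.4 as in (7), we conclude that
$$H_\tau(Y)\le H_\tau(X'\widetilde\Phi^T)+2\tau\|X''\widetilde\Phi^T\|_*\le1+\frac{Cw}{\sqrt{kM}}+\frac{Ck}\Lambda\le1+C\epsilon .$$

*Isometry.* Take $k=\min(M,\sqrt\Lambda)$, and apply Lemma II.4 to $T$ at both levels $\tau$ and $2\tau$. The inequality $(s-\tau)_+^2-(s-2\tau)_+^2\ge2\tau(s-2\tau)_+$ gives
$$\sum_i(s_i(Y)-2\tau)_+\le\frac{H_{2\tau}(Y)-H_\tau(Y)}{2\tau}\le\frac{Cw}{\sqrt M}.\tag{8}$$
Hence $0\le\|Y\|_F^2-H_{2\tau}(Y)\le Cw^2/M$, and
$$-\frac{Cw}{\sqrt{kM}}\le\|\Phi x\|_2^2-1\le\frac{Cw}{\sqrt{kM}}+\frac{Cw^2}M.\tag{9}$$
Both bounds have magnitude at most $\epsilon$ when $M\ge CM_{\rm iso}$. ■

The asymmetry in (9) explains why the tasks differ. A signal chosen with knowledge of $\widetilde\Phi$ can make a few singular values of $Y$ very large, with total excess bounded by (8). The Euclidean energy counts this excess quadratically, while the clipped energy counts it linearly.

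For fully diverse sets we have $\|X\|=J^{-1/2}$, so Lemma II.4 applies directly with $k=\min(M,J)$. Estimation then succeeds with order $w/\epsilon+w^2/(\epsilon^2J)$ rows per block. Thus, when $J\le w/\epsilon$, the clipped decoder achieves the dense total of order $w^2/\epsilon^2$ measurements.

Lemma II.4 also gives a recovery guarantee that needs no diversity assumption. Its proof is in the appendix.

**Corollary II.1.** *Let $Q\subset\mathbb R^{NJ}$ be bounded, and let the block be Gaussian with $M\ge C$. With probability at least $1-2e^{-cM}$, for all $x,x'\in Q$ and all $1\le i\le M$,*
$$s_i(X-X')\le\max\left\{\frac{C\,\omega(Q)}{i\sqrt M},\ \sqrt{\frac2i}\,\|\Phi(x-x')\|_2\right\}.$$

For $J=1$ this is the classical $M^*$ estimate; see [2, Sec. 2.4]. In general, it shows that the first $M$ singular values of the error of any consistent reconstruction in $Q$ obey a bound decaying like $1/i$.

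## III. Examples

We now construct three families of signals that prove the lower bounds. Each set is fixed before the block is chosen. Since zero rows can be appended to a block, an obstruction for $M$ rows also applies to fewer rows.

The first family consists of low-rank modifications of one fully diverse signal.

**Proposition III.1.** *Let $M,J\ge1$ and $N=M+J$. There is a set $T$ of fully diverse unit signals with*
$$\omega(T)\le6\sqrt{M\min(M,J)}$$
*that meets the null space of (2) for every $M\times N$ block.*

*Proof:* Put $m=\min(M,J)$ and $X_0=J^{-1/2}[\,I_J\ \ 0\,]$, and let
$$T=\{X:XX^T=I_J/J,\ \operatorname{rank}(X-X_0)\le m\}.$$
Every $X\in T$ has $\|X-X_0\|_*\le2m/\sqrt J$. By the duality of the nuclear and spectral norms and Lemma II.1,
$$\omega(T)\le\frac{2m}{\sqrt J}\left(\sqrt J+\sqrt{J+M}\right)\le4m+2m\sqrt{M/J}\le6\sqrt{mM}.$$

Let $W_0$ be the row space of $X_0$. For any block, $\ker\widetilde\Phi$ has dimension at least $J$, and it contains a subspace $V\subset W_0$ of dimension $J-m$. Choose a linear isometry from $W_0$ into $\ker\widetilde\Phi$ that fixes $V$ pointwise, and apply it to each row of $X_0$. The resulting matrix $X$ satisfies $XX^T=I_J/J$ and $X\widetilde\Phi^T=0$. Moreover, $(X-X_0)^Tv=0$ whenever $X_0^Tv\in V$, so $\operatorname{rank}(X-X_0)\le m$. ■

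For $J\ge M$, a dense Gaussian matrix separates this set with $O(M^2)$ measurements. Every matrix of the form (2) fails with $MJ$ measurements, however large $J$ is. Yet each individual signal in the set has exactly the same measurement distribution under a repeated Gaussian block as under a dense Gaussian matrix with $MJ$ rows.

The obstruction persists for convex cones. If $J\ge4M$, every $X\in\operatorname{conv}T$ has $\|X\|\le J^{-1/2}$ and
$$\|X\|_F\ge\langle X,X_0\rangle\ge1-2M/J\ge1/2 .$$
Normalization is 2-Lipschitz on this set. The unit vectors of the convex cone generated by $T$ therefore form a $(12M,J/4)$-set.

The example also shows that the first term in Corollary II.1 is optimal for each $i\le M$. Take $J=i$ and $Q=T\cup\{0\}$, so that $\omega(Q)\le7\sqrt{iM}$. Every block confuses $0$ with a signal having $s_i=i^{-1/2}\ge\omega(Q)/(7i\sqrt M)$.

The second family defeats all decoders. For every block it contains, up to scaling, two signals with identical measurements and different norms.

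**Proposition III.2.** *Let $\Lambda\ge1$, $\epsilon>0$ and $21\epsilon\le a\le1$. Let $M\ge1$ and $r\ge32a^2\Lambda$ be integers. There is a set $T$ of unit signals of diversity at least $\Lambda$ with*
$$\omega(T)\le3\sqrt{\log(4M)}+84\epsilon\sqrt{M\min(M,r)/a}\tag{10}$$
*on which estimation fails for every block with $M$ rows.*

*Proof:* Put $t=21\epsilon/a\le1$, $L=\lceil2M/r\rceil$, $n=Lr$, $b=\lceil2\Lambda\rceil$ and $m=\min(M,r)$. Divide the rows of $I_n/\sqrt r$ into $L$ matrices $U_1,\dots,U_L$ of size $r\times n$. Let $S$ consist of all matrices
$$(1+t)U_i\qquad\text{and}\qquad U_i(I+tP),$$
where $1\le i\le L$ and $P$ is an orthogonal projection of rank at most $M$. For $W\in S$, form the signal
$$Z(W)=\begin{pmatrix}\sqrt a\,W&0\\0&I_b/\sqrt b\end{pmatrix},$$
and let $T$ consist of these signals after normalization.

We first check the diversity. Every $W\in S$ has $r$ rows and $\|W\|\le2/\sqrt r$. The eigenvalues associated with $Z(W)$ therefore satisfy
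$$1\le\|\lambda\|_1\le5,\qquad\|\lambda\|_2^2\le16a^2/r+1/b\le1/\Lambda .$$
So the diversity is at least $\Lambda$.

Next we bound the width. Each $W\in S$ is one of $2L\le4M$ fixed matrices of Frobenius norm at most $2$, plus a matrix of nuclear norm at most $tm/\sqrt r$. Since $n\le2M+r$, Lemma II.1 gives
$$\omega(S)\le2\sqrt{2\log(4M)}+\frac{tm}{\sqrt r}\left(\sqrt r+\sqrt n\right)\le3\sqrt{\log(4M)}+4t\sqrt{mM}.$$
Normalization is 1-Lipschitz on vectors of norm at least one. Hence $\omega(T)\le\sqrt a\,\omega(S)$, which proves (10).

Finally, fix a block, and let $P$ project onto the row space of the submatrix formed by its first $n$ columns. Since
$$\sum_i\|U_iP\|_F^2=\operatorname{Tr}(P)/r\le L/2,$$
some $i$ has $\|U_iP\|_F^2\le1/2$. The signals $z=Z((1+t)U_i)$ and $z'=Z(U_i(I+tP))$ have identical measurements, while
$$\|z\|_2^2-\|z'\|_2^2=a(2t+t^2)\left(1-\|U_iP\|_F^2\right)\ge at=21\epsilon .$$
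A successful decoder would force $(1-\epsilon)\|z\|_2\le(1+\epsilon)\|z'\|_2$. This would give
$$\|z\|_2^2-\|z'\|_2^2\le\epsilon\left(\|z\|_2+\|z'\|_2\right)^2\le20\epsilon,$$
a contradiction. ■

The third family shows that one freely varying component can spoil Euclidean norm preservation.

**Proposition III.3.** *Let $0<\epsilon\le1/2$, and let $L\ge2$ and $J\ge1+1/(4\epsilon)$ be integers. For $N=(J-1)L$, there is a set $T$ of fully diverse unit signals with $\omega(T)\le2\sqrt L$ on which (1) requires $M\ge(L-1)/(4\epsilon)$.*

*Proof:* Partition the $N$ coordinates into groups $B_1,\dots,B_L$ of size $J-1$. For each $i$ and each unit vector $v$ supported outside $B_i$, include the signal with components $e_l/\sqrt J$, $l\in B_i$, followed by $v/\sqrt J$. These signals are fully diverse, and
$$\omega(T)\le\sqrt{2\log L}+\sqrt{N/J}\le2\sqrt L .$$

Suppose (1) holds. We may assume $M<(J-1)(L-1)$, since otherwise the conclusion is immediate. Let $\beta_i$ be the sum of the squared norms of the columns of $\widetilde\Phi$ indexed by $B_i$. Then
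$$J\|\Phi x\|_2^2=\beta_i+\|\widetilde\Phi v\|_2^2 .$$
For each $i$, some admissible $v$ lies in $\ker\widetilde\Phi$, so $\beta_i\ge(1-\epsilon)J$. Every admissible $v$ must then satisfy $\|\widetilde\Phi v\|_2^2\le2\epsilon J$.

The columns outside $B_1$ thus form a matrix with rank at most $M$, squared spectral norm at most $2\epsilon J$, and squared Frobenius norm at least $(L-1)J/2$. Hence $2\epsilon JM\ge(L-1)J/2$. ■

For fixed $i$, these signals form a sphere of width at least $c\sqrt L$. Their differences have rank one, so spectral and Frobenius distances agree on this sphere. The functional used in [8] is therefore comparable to $\omega(T)$, as claimed in Section I.

*Proof of Theorem II.2(b):*

Each rate is at most twice its larger term, so we treat the terms separately. In each case we apply a proposition with the largest integer $M$ in the stated range. If the range contains no positive integer, there is nothing to prove.

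For separation, use Proposition III.1 with $J=\lceil\Lambda\rceil\le2\Lambda$. The width is at most $w$ if $M\le w/6$ or if $M\le w^2/(72\Lambda)$.

For estimation, use Proposition III.2 in two ways. With $a=1$ and $r=\lceil32\Lambda\rceil$, the second term of (10) is at most $84\epsilon M$. This is at most $w/2$ for $M\le w/(168\epsilon)$. With
$$a=\max(21\epsilon,\Lambda^{-1/2}),\qquad r=\lceil32a^2\Lambda\rceil\le33a^2\Lambda,$$
we have $r/a\le C\max(\sqrt\Lambda,\epsilon\Lambda)$. The second term of (10) is then at most $w/2$ for
$$M\le\frac{cw^2}{\epsilon^2\max(\sqrt\Lambda,\epsilon\Lambda)}.$$
In both cases $M\le w^2/\epsilon^2$. The assumption $w^2\ge C\log(1/\epsilon)$ therefore makes the first term of (10) at most $w/2$ as well.

For isometry, Proposition III.3 with $L=\lfloor w^2/4\rfloor$ and $J\ge\max(\Lambda,1+1/(4\epsilon))$ gives the term $w^2/\epsilon$. This is the larger term of $M_{\rm iso}$ unless $\epsilon\sqrt\Lambda<1$. In that case the lower bound for estimation supplies $w^2/(\epsilon^2\sqrt\Lambda)$, because isometry implies estimation with $D(y)=\|y\|_2$. ■

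## IV. Conclusion

We have determined, up to constants and in the ranges of Theorem II.2, how much signal diversity can help a repeated block on a set of given Gaussian width. The single-signal comparison with dense matrices does not extend to all sets. In the worst case, separation needs order $w$ rows per block and Euclidean preservation needs order $w^2/\epsilon$, regardless of diversity. At fixed accuracy, a decoder that clips singular values estimates norms with the same order of rows as separation requires. Designing the block for the signal set improves none of these worst-case rates.

Particular sets, and particular values of $N$ and $J$, may allow fewer rows. We have not determined sharp constants, or the optimal estimation and isometry rates when $w^2$ is much smaller than $\log(1/\epsilon)$.

## V. Appendix

*Proof of Lemma II.2:*

By continuity of the paths, we may assume that $S$ is finite. Take the sets $S_n$ from Theorem II.1, and let $\ell$ be the least integer with $2^\ell\ge p_0$. For $n\ge\ell$, call the pairs in $S_{n+1}\times S_n$ the links of level $n$. At level $\ell$, also include the pairs in $S_\ell\times\{0\}$. Level $n$ has at most $2\cdot8^{2^n}$ links.

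By Markov's inequality with $p=2^n$, a link of level $n$ violates
$$|Z_X-Z_{X'}|\le100\cdot2^{n/2}\|X-X'\|_F$$
with probability at most $100^{-2^n}$. The probability of any violation is at most $2\sum_{n\ge\ell}(0.08)^{2^n}\le e^{-p_0}$. If there is none, telescoping through the nearest points to $X$ in the sets $S_n$ gives
$$|Z_X|\le100\cdot2^{\ell/2}R+100\sum_{n\ge\ell}2^{n/2}\left[\operatorname{dist}(X,S_n)+\operatorname{dist}(X,S_{n+1})\right].$$
The result follows from $2^\ell\le2p_0$ and Theorem II.1. ■

*Proof of Lemma II.3:*

We have $\mathbf E\|EG^T\|_{(r)}\le\sqrt r\,\mathbf E\|EG^T\|_F\le\sqrt{rM}\|E\|_F$. The function $G\mapsto\|EG^T\|_{(r)}$ is $\|E\|_F$-Lipschitz, because $\|EK^T\|_*\le\|E\|_F\|K\|_F$ for every $K$. Lemma II.1 gives (5).

For (6), put $E=X-X'$ and define
$$\xi(W,E)=M^{-1/2}\left\langle\Pi_\tau(WG^T/\sqrt M),\,EG^T\right\rangle .$$
Since $\nabla H_\tau=2\Pi_\tau$, we have $\Delta=2\int_0^1\xi(X'+tE,E)\,dt$, and $\|X'+tE\|\le\tau$ along the segment. By Minkowski's inequality and the linearity of $\xi$ in its second argument, it suffices to prove
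$$\|\xi(W,E)-\mathbf E\xi(W,E)\|_{L^p}\le C\tau\sqrt{p/M}\tag{11}$$
whenever $\|W\|\le\tau$ and $\|E\|_F=1$.

We split $E$ at a rank that depends on $p$. Let $r=\lfloor p/M\rfloor$, let $E_1$ contain the $r$ largest terms of the singular value decomposition of $E$, and let $E_2=E-E_1$. Both parts have Frobenius norm at most one, and
$$\|E_2\|\le(r+1)^{-1/2}\le\sqrt{M/p}.$$

For the first part, $|\xi(W,E_1)|\le\tau M^{-1/2}\|E_1G^T\|_{(r)}$. Since $rM\le p$, inequality (5) bounds its $L^p$ norm by $C\tau\sqrt{p/M}$. Centering at most doubles this bound.

For the second part, regard $f(G)=\xi(W,E_2)$ as a function of $G$. The map $\Pi_\tau$ is 1-Lipschitz and its values have spectral norm at most $\tau$, so
$$|f(G+K)-f(G)|\le\frac\tau{\sqrt M}\|E_2K^T\|_*+\frac1M\|WK^T\|_F\|E_2G^T\|_F .$$
Thus $f$ is locally Lipschitz, and almost everywhere
$$\|\nabla f(G)\|_F\le\frac\tau{\sqrt M}\left(1+\frac{\|E_2G^T\|_F}{\sqrt M}\right).$$
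The function $\|E_2G^T\|_F$ has mean at most $\sqrt M$ and Lipschitz constant $\|E_2\|\le\sqrt{M/p}$. By Lemma II.1, its $L^p$ norm is at most $C\sqrt M$. A second application of Lemma II.1 gives $\|f-\mathbf Ef\|_{L^p}\le C\tau\sqrt{p/M}$. Adding the two parts proves (11). ■

*Proof of Lemma II.4:*

By (6) and Lemma II.2 with $p_0=w^2$, with probability at least $1-e^{-w^2}$,
$$\sup_{X\in S}\left|H_\tau(X\widetilde\Phi^T)-\mathbf EH_\tau(X\widetilde\Phi^T)\right|\le C\tau w/\sqrt M .$$
It remains to bound the bias. For $Y=X\widetilde\Phi^T$, Lemma II.1 gives $\mathbf E\|Y\|\le M^{-1/2}+k^{-1/2}\le2/\sqrt k$. As a function of $G$, the norm $\|Y\|$ is $(kM)^{-1/2}$-Lipschitz. Hence, for $t\ge0$,
$$P(\|Y\|>\tau+t)\le e^{-M/2}e^{-kMt^2/2}.$$
Since $\mathbf E\|Y\|_F^2=\|X\|_F^2$ and $\operatorname{rank}Y\le M$,
$$0\le\|X\|_F^2-\mathbf EH_\tau(Y)\le M\,\mathbf E(\|Y\|-\tau)_+^2\le\frac{2e^{-M/2}}k\le\frac\tau{\sqrt M}.$$
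■

*Proof of Corollary II.1:*

We may assume $\omega(Q)>0$, since otherwise $Q$ has at most one point. The set $K=\operatorname{conv}(Q-Q)$ contains zero and has width $2\omega(Q)$. Fix $i\le M$ and a small absolute constant $c_0$, and put
$$\rho=\frac{2\omega(Q)}{c_0\,i\sqrt M},\qquad S_i=\left\{\frac{\Pi_\rho(W)}{\|\Pi_\rho(W)\|_F}:W\in K,\ s_i(W)\ge\rho\right\}.$$
The denominators are at least $\rho\sqrt i$. So the elements of $S_i$ have spectral norm at most $i^{-1/2}$, and the defining map is $(\rho\sqrt i)^{-1}$-Lipschitz. If $S_i$ is nonempty, it follows that $\omega(S_i)\le c_0\sqrt{iM}$.

For $M\ge4/c_0^2$, apply Lemma II.4 with $k=i$, $\tau=3/\sqrt i$ and $w=c_0\sqrt{iM}$. If $c_0$ is small enough, then $\|V\widetilde\Phi^T\|_F^2\ge1/2$ for all $V\in S_i$. The failure probabilities sum over $i$ to at most $2e^{-c_0^2M}$.

Now let $E=X-X'$, and suppose $\sigma=s_i(E)\ge\rho$. Then $W=(\rho/\sigma)E$ lies in $K$ and has $s_i(W)=\rho$. Since $\Pi_\rho(W)=BW$ with $\|B\|\le1$,
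$$\frac\rho\sigma\|E\widetilde\Phi^T\|_F\ge\|\Pi_\rho(W)\widetilde\Phi^T\|_F\ge\rho\sqrt{i/2}.$$
Therefore $\sigma\le\sqrt{2/i}\,\|\Phi(x-x')\|_2$. ■

## References

[1] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988.

[2] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897, 2016.

[3] C. J. Rozell, H. L. Yap, J. Y. Park, and M. B. Wakin, "Concentration of measure for block diagonal matrices with repeated blocks," in *Proc. Conf. Information Sciences and Systems*, 2010.

[4] J. Y. Park, H. L. Yap, C. J. Rozell, and M. B. Wakin, "Concentration of measure for block diagonal matrices with applications to compressive signal processing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

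[5] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[6] N. Koep, A. Behboodi, and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214, 2019.

[7] A. Eftekhari, H. L. Yap, M. B. Wakin, and C. J. Rozell, "Stabilizing embedology: Geometry-preserving delay-coordinate maps," *Phys. Rev. E*, vol. 97, 2018.

[8] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[9] W. Bednorz, R. Martynek, and R. Meller, "Operator-norm Sudakov minoration for Gaussian chaos of order two," arXiv:2609.23558, 2026.

[10] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

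[11] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[13] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[14] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, vol. 200, 2006.

[15] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[16] S. Minsker, "Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries," *Ann. Statist.*, vol. 46, 2018.

[17] S. Dirksen, "Tail bounds via generic chaining," *Electron. J. Probab.*, vol. 20, 2015.
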